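# Gossip thresholds for policy ascent in fused Bayesian-learner architectures

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian reinforcement learning; Decentralized training; Covariance intersection; Gossip algorithms; Ky Fan norm

## Abstract

Fused Bayesian-learner architectures (FBLAs) combine Gaussian posteriors of a policy gradient by gossiping their precision matrices for $L$ rounds. Their known guarantees keep the agents close to one another. We ask whether the network moves uphill when every agent holds the correct gradient. It need not: there are networks of Bayesian actor-critic learners whose expected reward decreases linearly, although each learner improves on its own. We determine how much gossip guarantees ascent on a fixed network, in the worst case over all dimensions and all precision matrices with spectra in $[1,\kappa]$. If one round contracts disagreement by a factor $\lambda$, then any $L>\frac32\log\kappa/\log(1/\lambda)$ suffices, whatever the number of agents, and the constant $3/2$ cannot be lowered. On vertex-transitive networks the threshold is given, up to a bounded number of relaxation times, by a Ky Fan norm: the $\kappa$ largest nontrivial singular values of the $L$-round mixing matrix must sum to about $\kappa^{-1/2}$. For the variant with max-consensus we find the critical $\kappa$ exactly, for every network and every $L$. When $\kappa\ge15$, that variant needs $\Omega(\log N)$ rounds on bounded-degree expanders with $N$ agents, where the plain variant needs $O(\log\kappa)$.

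## 1. Introduction

Bayesian policy gradient and Bayesian actor-critic (BAC) methods [2] return a Gaussian posterior for the gradient of the expected reward. When several agents train one policy, these posteriors can be merged into their Kullback–Leibler barycenter, a rule also known as covariance intersection [3,4]. Saucan, Das and Win [1] built two decentralized architectures on this rule. In FBLA with precision matrix gossip (FBLA-PMG), each agent multiplies its own information vector by the inverse of a gossiped precision matrix. In FBLA-PMGC, a max-consensus step first makes all agents adopt the same gossiped matrix.

The guarantees in [1], like the $\epsilon$-ball guarantees of [5], bound the disagreement between agents. They leave open in which direction the agents travel together. For other decentralized methods this has been studied in some detail. Unsynchronized diagonal preconditioners can lead to non-stationary limits when the local objectives differ [7], and related biases arise in federated training [10,11]. Decentralized Newton methods that gossip Hessians converge when gradients are tracked as well [8,9].

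In [7,8,11], the matrix applied to a gradient estimate is symmetric and positive definite, so a gradient shared by all agents always yields progress. An FBLA applies a product of two positive definite matrices that need not commute. Such a product can turn a vector by more than a right angle.

In this work we ask: *if all agents hold the correct gradient and differ only in their uncertainty, how many gossip rounds guarantee that the network moves uphill?* We consider fixed, strongly connected networks and precision matrices with condition bound $\kappa$. The contributions are:

- for FBLA-PMG, a bound on the distance between the network's step and the barycenter mean that is independent of the dimension and of the number of agents (Theorem 3.3);
- a matching lower bound on every vertex-transitive network once gossip has halved disagreement, which locates the threshold through a Ky Fan norm (Theorem 3.4 and Corollary 3.5);
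- for FBLA-PMGC, a closed formula for the critical $\kappa$ on every network (Theorem 3.6);
- a proof that these thresholds govern learning: a positive ascent margin gives approximate stationarity under standard assumptions, and a negative one is realized by BAC learners (Theorem 3.7).

To our knowledge, no earlier work gives such thresholds. A sufficient condition can be extracted from [1, Lemma 3.1], but it deteriorates with the number of agents and the dimension. The closest matrix results are the description of matrix-weighted averages by Chamberlain and Leamer [12] and Strang's condition for a Jordan product to be positive definite [13]. Neither involves a network. Our proofs borrow the factorization method for Schur multipliers [15, Ch. 5], the standard splitting formula for Ky Fan norms [16, Ch. IV], and the Gram matrix method of performance estimation [14].

Sec. 2 recalls the architectures, Sec. 3 states the results, and Sec. 4 applies them to specific networks. All proofs are in the appendices.

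## 2. Background

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ the Frobenius norm, and $\preceq$ the semidefinite order. A *field* is a tuple $f=(f_1,\dots,f_N)$ of scalars, vectors or matrices indexed by the agents. Products and inverses of fields are taken agent by agent. An $N\times N$ matrix $E$ acts on fields by $E[f]_i=\sum_jE_{ij}f_j$.

**Gossip algorithms.** Let $\Omega$ be a row-stochastic mixing matrix with stationary distribution $p$, and let $\Pi=\mathbf 1p^\top$. We write
$$\langle f\rangle=\sum_ip_if_i,\qquad \|f\|_{\rm av}=\langle\|f\|_{\rm F}^2\rangle^{1/2},$$
and $\|E\|_{\rm av}$ for the induced operator norm. For $L\ge1$ rounds, put
$$W=\Omega^L,\qquad \Delta=W-\Pi=(\Omega-\Pi)^L,\qquad \lambda=\|\Omega-\Pi\|_{\rm av}.$$
If $\Omega$ is irreducible with positive diagonal, then $\lambda<1$. We exclude the trivial case $\lambda=0$. The relaxation time $\tau=\lceil\log2/\log(1/\lambda)\rceil$ satisfies $\lambda^\tau\le1/2$.

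**Fused learners.** At iteration $k$, agent $i$ holds policy parameters $\theta_i^{(k)}\in\mathbb R^d$ and a Gaussian posterior for the gradient of the expected reward $\eta$, with mean $\hat g_i$ and covariance $\hat G_i$. Given confidence weights $w_i$, set $\Lambda_i=w_iN\hat G_i^{-1}$. Precision gossip produces $B=W[\Lambda]$.

FBLA-PMG sets $\tilde\Lambda_i=B_i$. FBLA-PMGC sets $\tilde\Lambda_i=B_{i_*}$ for all $i$, where $i_*$ maximizes the smallest eigenvalue of $B_i$ and ties are broken by a fixed rule. With learning rate $\beta$, both variants perform the update [1, Algorithm 1]
$$\theta^{(k+1)}=\Omega\big[\theta^{(k)}+\beta\,\tilde\Lambda^{-1}\Lambda\hat g\big].\tag{1}$$

**Bayesian actor-critic.** We need the BAC posterior only for a zero discount factor. Let $S$ be the matrix of sampled score vectors, $r$ the reward vector, $F$ the Fisher matrix, $K$ the Gram matrix of the state kernel, and $\sigma^2$ the noise variance. Then [2; 1, Proposition 1]
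$$\hat g=SCr,\qquad \hat G=F-SCS^\top,\qquad C=(K+S^\top F^{-1}S+\sigma^2I)^{-1}.\tag{2}$$

## 3. Ascent in fused Bayesian-learner architectures

We use the following assumptions. The first two are in force throughout, except that Theorem 3.7(ii) satisfies A.2) only in the large-batch limit.

A.1) The mixing matrix $\Omega$ is fixed and irreducible, and has a positive diagonal.

A.2) At each iteration there is $c>0$ such that $cI\preceq\Lambda_i\preceq c\kappa I$ for all $i$.

A.3) The network is vertex-transitive: $\Omega$ commutes with a transitive group of permutations of the agents. It may be directed.

A.4) The reward $\eta$ is bounded above and has an $\ell$-Lipschitz gradient. All agents start at the same point, and $\|\hat g_i\|\le G$. Given the past and the current precision matrices, the mean of $\hat g_i$ is within $b$ of $\nabla\eta(\theta_i^{(k)})$.

Assumption A.1) holds for the weights of [1] on a fixed strongly connected graph, and A.2) follows from the covariance bounds assumed there. Since (1) is invariant under scaling of $\Lambda$, we take $c=1$ and call such a field $\Lambda$ a *$\kappa$-profile*.

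### 3.1. Gain matrix and ascent margin

By (1), the network average $\bar\theta=\langle\theta\rangle$ moves by $\beta\hat m$. We compare $\hat m$ with the mean $m_{\rm F}$ of the barycenter with weights proportional to $p_iw_i$:
$$\hat m=\langle\tilde\Lambda^{-1}\Lambda\hat g\rangle,\qquad m_{\rm F}=\bar\Lambda^{-1}\langle\Lambda\hat g\rangle,\qquad\bar\Lambda=\langle\Lambda\rangle.$$
If all agents report the same mean $g$, then $m_{\rm F}=g$, whereas $\hat m=Mg$ with the *gain matrix*
$$M=\langle\tilde\Lambda^{-1}\Lambda\rangle.$$

The *ascent margin* is the infimum of $g^\top Mg$ over all dimensions, all $\kappa$-profiles and all unit vectors $g$. We denote it by $\mu_{\rm G}$ for FBLA-PMG and by $\mu_{\rm C}$ for FBLA-PMGC. The *fusion error* $e$ of FBLA-PMG is the supremum of $\|\hat m-m_{\rm F}\|$ over all dimensions, all $\kappa$-profiles and all means with $\|\hat g_i\|\le1$. Thus $\mu_{\rm G}\ge1-e$.

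The margin $\mu_{\rm G}$ can be computed exactly for any network.

**Proposition 1.** *The margin $\mu_{\rm G}$ is the value of the following semidefinite program, in symmetric matrices $H_0,\dots,H_N$ with rows and columns indexed by $0,\dots,N$ and standard basis $\mathbf e_0,\dots,\mathbf e_N$:*
$$\begin{aligned}\text{minimize}\quad&\textstyle\sum_{i=1}^Np_i[H_0]_{0i}\\ \text{subject to}\quad&H_0\succeq0,\quad[H_0]_{00}=1,\\&H_0\preceq H_i\preceq\kappa H_0,\quad\textstyle\sum_{j=1}^NW_{ij}H_j\mathbf e_i=H_i\mathbf e_0\quad(1\le i\le N).\end{aligned}$$

A single slow mode can make the margin negative, already in dimension two.

**Proposition 2.** *Let $f$ be a real field with $W[f]=\nu f$, $\langle f\rangle=0$ and $\max_i|f_i|=1$. For $\kappa\ge12$,*
$$\mu_{\rm G}\le1-\tfrac1{24}\big(\sqrt{\kappa/3}-2\big)\,|\nu|(1-\nu)\langle f^2\rangle.$$

### 3.2. Theoretical guarantees for precision matrix gossip

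In higher dimensions, many modes can act together. Two norms measure this effect.

- The *factorization norm* $\|E\|_{\rm fac}$ of an $N\times N$ matrix is the least $\gamma$ such that $E_{ij}=p_j\,\xi_i^\top\zeta_j$ for vectors with $\|\xi_i\|\le1$ and $\|\zeta_j\|\le\gamma$.
- The *envelope norm* $\|f\|_{\rm env}$ of a vector field is the infimum of $\|Z\|_{\rm F}$ over representations $f_i=Zr_i$ with $\|r_i\|\le1$. It measures the smallest centered ellipsoid that contains all the $f_i$.

**Lemma 3.1.** *The envelope norm is a norm. It dominates $\max_i\|f_i\|$, with equality for constant fields. Let $A$ be a field of positive semidefinite matrices with $\langle A\rangle\preceq I$, and let $X$ be a matrix field with $\langle X^\top X\rangle\preceq hI$. Then*

(i) $\|E[A]f\|_{\rm env}\le\|E\|_{\rm fac}\|f\|_{\rm env}$;

(ii) $\|E[X]f\|_{\rm av}\le\sqrt h\,\|E\|_{\rm av}\|f\|_{\rm env}$;

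(iii) $\langle f^\top Af\rangle\le\|f\|_{\rm env}^2$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Delta$. For real $h\ge1$, its Ky Fan norm is
$$s_h=\max\Big\{\sum_kc_k\sigma_k:\ 0\le c_k\le1,\ \sum_kc_k\le h\Big\}.\tag{3}$$
For integer $h$, this is the sum of the $h$ largest singular values. We write $s_h(L)$ when $L$ varies.

**Lemma 3.2.** *Under A.3), for each $h\ge1$ there is a splitting $\Delta=\Delta_1+\Delta_2$ into matrices that commute with the group, such that $\|\Delta_1\|_{\rm fac}+h\|\Delta_2\|_{\rm av}\le s_h$.*

**Theorem 3.3 (Every network).** *If $\Delta=\Delta_1+\Delta_2$ and $\|\Delta_1\|_{\rm fac}<1$, then*
$$1-\mu_{\rm G}\le e\le\sqrt\kappa\;\frac{\|\Delta_1\|_{\rm fac}+\kappa\|\Delta_2\|_{\rm av}}{1-\|\Delta_1\|_{\rm fac}}.$$
*In particular, $e\le\kappa^{3/2}\lambda^L$.*

**Theorem 3.4 (Ky Fan law).** *Assume A.3). If $s_\kappa<1$, then*
$$e\le\frac{\sqrt\kappa\,s_\kappa}{1-s_\kappa}.$$
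*If $\kappa\ge4$ and $L\ge\tau$, then*
$$e\ge\frac{\sqrt\kappa}{350}\min(s_\kappa,1),\qquad\mu_{\rm G}\le\frac76-\frac{\sqrt\kappa}{700}\min(s_\kappa,1).$$

Let $L_{\rm G}$ be the least $L_0\ge1$ such that $\mu_{\rm G}>0$ for all $L\ge L_0$. The requirement "for all $L\ge L_0$" matters, because the margin is not monotone in $L$ (Sec. 4.2).

**Corollary 3.5 (Number of rounds).**

(i) *On every network, $L_{\rm G}\le1+\dfrac{3\log\kappa}{2\log(1/\lambda)}$.*

(ii) *Under A.3) and for $\kappa\ge4$, let $L_\kappa$ be the least $L\ge1$ with $s_\kappa(L)\le\kappa^{-1/2}$. Then*
$$L_\kappa-30\tau\le L_{\rm G}\le L_\kappa+\tau.$$

(iii) *On every fixed reversible network, $L_{\rm G}=\dfrac{\log\kappa}{2\log(1/\lambda)}+O(1)$ as $\kappa\to\infty$, with a constant that depends on the network.*

Sec. 4.2 shows that the constant $3/2$ in (i) is attained when the network may grow with $\kappa$.

### 3.3. Theoretical guarantees for max-consensus

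For FBLA-PMGC the threshold has a closed form. Define
$$J=\max_i\ \max_{0\le\alpha\le1}\ \sum_j\sqrt{\alpha W_{ij}^2+(1-\alpha)p_j^2},\qquad\kappa_{\rm C}=\frac{J+1}{J-1},$$
with $\kappa_{\rm C}=\infty$ if $J=1$.

**Theorem 3.6 (Exact threshold for FBLA-PMGC).** *For every network, every $L\ge1$ and every tie-breaking rule,*
$$\mu_{\rm C}>0\ \text{ if }\kappa<\kappa_{\rm C},\qquad\mu_{\rm C}<0\ \text{ if }\kappa>\kappa_{\rm C}.$$
*If some row of $W$ is supported on a set of $p$-mass at most $1/2$, then $\kappa_{\rm C}<15$.*

Since $J\le\sqrt2$, we always have $\kappa_{\rm C}\ge3+2\sqrt2$, which is the constant that Strang's condition [13] gives for two unrelated matrices.

The two variants therefore depend on different features of the network. FBLA-PMG averages the errors of all agents, and a spectral gap is enough to control them. FBLA-PMGC may broadcast the matrix of the least representative agent, so every agent must first hear from most of the network.

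### 3.4. Consequences for learning

**Theorem 3.7.** (i) *Assume A.4), and suppose that the variant in use has margin $\mu>0$. Then*
$$\frac1T\sum_{k<T}\mathbb E\|\nabla\eta(\bar\theta^{(k)})\|^2\le\frac{2(\sup\eta-\eta(\bar\theta^{(0)}))}{\mu\beta T}+\frac{\ell\beta\kappa^2G^2}{\mu}+\frac{\kappa^2}{\mu^2}\Big(b+\frac{\ell\beta\kappa G}{1-\lambda}\Big)^2.$$

(ii) *Suppose that $\mu_{\rm G}<0$ for FBLA-PMG, or that $\kappa>\kappa_{\rm C}$ for FBLA-PMGC. Then there are a Markov decision process with zero discount factor, a Gaussian policy, and $N$ equally weighted BAC learners that differ only in their state kernels and noise variances, with the following properties.*

- *As the batch size $n$ grows, the matrices $\hat G_i^{-1}/n$ converge to a $\kappa$-profile.*
- *For every $n$ and $\beta>0$, each learner running alone increases its expected reward linearly in $k$.*
- *For all large $n$ there is $c_n>0$ such that, for every $\beta>0$, the fused network satisfies $\mathbb E\,\eta(\bar\theta^{(k)})=\eta(\bar\theta^{(0)})-c_n\beta k$.*

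Part (i) follows the usual analysis of decentralized stochastic gradient methods [6]. Part (ii) shows that neither more data nor a smaller learning rate repairs a negative margin.

A change of protocol does repair it. Consensus on information [4] gossips the vectors $\Lambda_i\hat g_i$ together with the matrices, which adds $d$ numbers to each message.

**Proposition 3.** *For every $y\in\mathbb R^d$,*
$$\big\|\langle B^{-1}W[\Lambda\hat g]\rangle-m_{\rm F}\big\|\le\kappa^{3/2}\lambda^{2L}\max_i\|\hat g_i-y\|.$$

In particular, this protocol has gain matrix $I$ for every $L$.

## 4. Examples

All examples use the equal-neighbor weights of [1] on undirected graphs.

### 4.1. Small rings

Take a ring of four agents with $L=1$, and let
$$\Lambda_1=\Lambda_3=\begin{bmatrix}11&60\\60&4400\end{bmatrix},\qquad\Lambda_2=\Lambda_4=\begin{bmatrix}5&-60\\-60&2000\end{bmatrix}.$$
Here $\kappa<1400$, and FBLA-PMG has
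$$M=\begin{bmatrix}17/15&8/3\\1/150&17/15\end{bmatrix}.$$
For $g=(1,-1)^\top$ we obtain $g^\top Mg=-61/150$.

The experiments in [1] use five agents and $L=5$. On an undirected ring, the rows of $W$ are then the cyclic shifts of $(53,50,45,45,50)/243$, and $s_\kappa<0.0921$. Theorem 3.4 guarantees ascent of FBLA-PMG for $\kappa\le97$. Theorem 3.6 gives $\kappa_{\rm C}\approx3.8\times10^3$.

### 4.2. Large networks

**Rings have constant $1/2$.** For $N\ge4$, the eigenvalues $(1+2\cos(2\pi j/N))/3$ have modulus at most $\exp(-c\min(j,N-j)^2/N^2)$ for an absolute $c>0$, and $\tau$ is of order $N^2$. Hence $\lambda^L\le s_\kappa(L)\le C\lambda^{L-\tau}$ for $L\ge\tau$, with an absolute $C$. Corollary 3.5(ii) gives, uniformly in $N$ and $\kappa\ge4$,
$$L_{\rm G}=\frac{\log\kappa}{2\log(1/\lambda)}+O(\tau).$$

**Rook graphs have constant $3/2$.** Arrange $n^2$ agents in a square, and join those that share a row or a column. Then $\lambda=(n-1)/(2n-1)$ has multiplicity $2n-2$, and $\tau=1$. For $4\le\kappa\le2n-2$ we have $s_\kappa=\kappa\lambda^L$, so
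$$L_{\rm G}=\frac{3\log\kappa}{2\log(1/\lambda)}+O(1).$$

**Max-consensus can destroy ascent.** On regular expanders of degree $D$ with $\lambda$ bounded away from one, $L_{\rm G}=O(\log\kappa)$ independently of $N$. For $\kappa\ge15$, Theorem 3.6 gives $\mu_{\rm C}<0$ whenever $(D+1)^L\le N/2$.

**More gossip can destroy ascent.** Join two cliques of size $n$ by a perfect matching, with $\kappa\ge4\times10^4$ and $n\ge\kappa^2$. For $L=1$, each $B_i$ is within $\kappa/(n+1)$ of the average precision of its clique. Replacing each $B_i$ by that average gives gain $I$, so $\|M-I\|\le\kappa^2/(n+1)<1$ and $\mu_{\rm G}>0$.

On the other hand, the field equal to $+1$ on one clique and $-1$ on the other has $\nu=((n-1)/(n+1))^L$. For some $L$ of order $n$, this lies in $[1/3,2/3]$. Proposition 2 then gives $\mu_{\rm G}<0$.

## 5. Conclusion

Agreement among fused learners does not imply that they improve the policy, even when they all know the gradient. For FBLA-PMG, the gossip that guarantees ascent is determined by a semidefinite program on every network, and by a Ky Fan norm on vertex-transitive ones. For FBLA-PMGC it is determined by an explicit divergence between the rows of $\Omega^L$ and the stationary distribution.

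These are worst-case results over profiles and dimensions, and the constants in Theorem 3.4 are not optimized. Time-varying graphs, and a closed form for $\mu_{\rm G}$ without symmetry, remain open.

## Appendix A. Proofs of Propositions 1–3

*Proposition 1.* Given a profile and a unit vector $g$, let $Z$ have columns $z_0=g$ and $z_i=B_i^{-1}\Lambda_ig$. Then $H_0=Z^\top Z$ and $H_j=Z^\top\Lambda_jZ$ are feasible, with objective $g^\top Mg$.

Conversely, take a feasible point and write $H_0=Z^\top Z$ with $Z$ of full row rank. The semidefinite constraints give $H_j=Z^\top\Lambda_jZ$ for a $\kappa$-profile $\Lambda$. The linear constraints read $Z^\top(B_iz_i-\Lambda_iz_0)=0$, so $z_i=B_i^{-1}\Lambda_iz_0$. The objective is therefore $z_0^\top Mz_0$, and $\|z_0\|=1$. ∎

*Proposition 2.* Let $\rho=\sqrt{\kappa/3}$, $R=\operatorname{diag}(1,\rho)$ and $z=(1,1)^\top/\sqrt2$. The matrices $\Lambda_i=2R(I+\frac12f_izz^\top)R$ form a $\kappa$-profile. Its gain is $M=I+\delta R^{-1}zz^\top R$, where
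$$\delta=\Big\langle\frac{1+f/2}{1+\nu f/2}\Big\rangle-1=-\frac{\nu(1-\nu)}4\Big\langle\frac{f^2}{1+\nu f/2}\Big\rangle.$$
Since $|\nu|<1$, we have $|\delta|\ge|\nu|(1-\nu)\langle f^2\rangle/6$. For $g=(1,\pm1)^\top/\sqrt2$,
$$g^\top Mg=1+\tfrac\delta2\pm\tfrac\delta4(\rho+\rho^{-1}).$$
One choice of sign makes this at most $1-|\delta|(\rho-2)/4$. ∎

*Proposition 3.* Put $r=\Delta[\Lambda(\hat g-m_{\rm F})]$. The error equals $\langle B^{-1}r\rangle$, and $\langle r\rangle=0$. For a unit vector $u$,
$$u^\top\langle B^{-1}r\rangle=-\big\langle(\Delta[\Lambda]\bar\Lambda^{-1}u)^\top B^{-1}r\big\rangle.$$
Since $\Lambda_i^2\preceq\kappa\Lambda_i$, we have $\|\Delta[\Lambda]\bar\Lambda^{-1}u\|_{\rm av}\le\sqrt\kappa\,\lambda^L$. The point $m_{\rm F}$ minimizes $\langle(\hat g-y)^\top\Lambda(\hat g-y)\rangle$ over $y$, so $\|r\|_{\rm av}\le\kappa\lambda^L\max_i\|\hat g_i-y\|$. The Cauchy–Schwarz inequality and $B_i\succeq I$ complete the proof. ∎

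## Appendix B. Proofs of Lemmas 3.1 and 3.2

*Lemma 3.1.* Let $f_i=Zr_i$ and $f_i'=Z'r_i'$ with $\|r_i\|,\|r_i'\|\le1$. For $0<t<1$,
$$f_i+f_i'=\begin{bmatrix}Z/\sqrt t&Z'/\sqrt{1-t}\end{bmatrix}\begin{bmatrix}\sqrt t\,r_i\\\sqrt{1-t}\,r_i'\end{bmatrix}.$$
Optimizing over $t$ gives the triangle inequality. The other initial claims are immediate.

(i) Write $E_{ij}=p_j\xi_i^\top\zeta_j$ with $\|\xi_i\|\le1$ and $\|\zeta_j\|\le\gamma=\|E\|_{\rm fac}$. Put $T_\alpha=\sum_jp_j\zeta_{j\alpha}A_j$. Then
$$E[A]_if_i=\begin{bmatrix}T_1Z&T_2Z&\cdots\end{bmatrix}(\xi_i\otimes r_i).$$
Because $\langle A\rangle\preceq I$, Cauchy–Schwarz gives $\|\langle A^{1/2}y\rangle\|\le\|y\|_{\rm av}$ for every vector field $y$. Taking $y_j=\zeta_{j\alpha}A_j^{1/2}x$ and summing over $\alpha$ yields
$$\sum_\alpha\|T_\alpha x\|^2\le\sum_jp_j\|\zeta_j\|^2\,x^\top A_jx\le\gamma^2\|x\|^2.$$
Apply this to each column of $Z$.

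(ii) We have $\|E[X]f\|_{\rm av}\le\|E[XZ]\|_{\rm av}\le\|E\|_{\rm av}\|XZ\|_{\rm av}\le\sqrt h\,\|E\|_{\rm av}\|Z\|_{\rm F}$.

(iii) We have $\langle f^\top Af\rangle\le\langle\operatorname{tr}Z^\top AZ\rangle\le\|Z\|_{\rm F}^2$. ∎

*Lemma 3.2.* Under A.3), $p$ is uniform. Let $\Delta=U\Sigma V^\top$ be a singular value decomposition restricted to the nonzero singular values. We use the following fact.

**Invariance.** For any function $\varphi$, the matrices $U\varphi(\Sigma)U^\top$, $V\varphi(\Sigma)V^\top$ and $U\varphi(\Sigma)V^\top$ are polynomials in $\Delta$ and $\Delta^\top$. They therefore commute with the group and have constant diagonals.

Let $t=\sigma_{\lfloor h\rfloor+1}$, with $t=0$ if this index exceeds $N$. Put $\Sigma_1=(\Sigma-tI)_+$, $\Delta_1=U\Sigma_1V^\top$ and $\Delta_2=\Delta-\Delta_1$. Then $\|\Delta_2\|_{\rm av}\le t$ and $\operatorname{tr}\Sigma_1=s_h-ht$. By invariance, all rows of $\sqrt N\,U\Sigma_1^{1/2}$ and $\sqrt N\,V\Sigma_1^{1/2}$ have squared norm $\operatorname{tr}\Sigma_1$. These rows give a factorization showing that $\|\Delta_1\|_{\rm fac}\le s_h-ht$. ∎

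## Appendix C. Proof of Theorem 3.3

Let $\gamma=\|\Delta_1\|_{\rm fac}$ and $A=\bar\Lambda^{-1/2}\Lambda\bar\Lambda^{-1/2}$, so that $\langle A\rangle=I$. Fix a unit vector $u$ and put $x=\bar\Lambda^{-1/2}u$, so that $\|x\|\le1$. By Lemma 3.1(i), the series $f=\sum_{n\ge0}(-\Delta_1[A])^nx$ converges, and
$$\|f\|_{\rm env}\le\frac1{1-\gamma},\qquad\|f-x\|_{\rm env}\le\frac\gamma{1-\gamma}.$$

The field $y=\bar\Lambda^{-1/2}f$ solves $(\bar\Lambda+\Delta_1[\Lambda])y=u$. Since $B=\bar\Lambda+\Delta_1[\Lambda]+\Delta_2[\Lambda]$, it follows that $B^{-1}u=y-B^{-1}\Delta_2[\Lambda]y$. Therefore
$$u^\top(\hat m-m_{\rm F})=\big\langle(f-x)^\top\bar\Lambda^{-1/2}\Lambda\hat g\big\rangle-\big\langle(\Delta_2[\Lambda]y)^\top B^{-1}\Lambda\hat g\big\rangle.$$

By Cauchy–Schwarz and Lemma 3.1(iii), the first term has modulus at most
$$\langle(f-x)^\top A(f-x)\rangle^{1/2}\langle\hat g^\top\Lambda\hat g\rangle^{1/2}\le\frac{\sqrt\kappa\,\gamma}{1-\gamma}.$$

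For the second term, the field $X=\Lambda\bar\Lambda^{-1/2}$ satisfies $\langle X^\top X\rangle\preceq\kappa I$. Lemma 3.1(ii) gives
$$\|\Delta_2[\Lambda]y\|_{\rm av}\le\frac{\sqrt\kappa\,\|\Delta_2\|_{\rm av}}{1-\gamma}.$$
Together with $\|B_i^{-1}\Lambda_i\hat g_i\|\le\kappa$, this proves the bound. The last claim is the case $\Delta_1=0$. ∎

## Appendix D. Proofs of Theorem 3.4 and Corollary 3.5

The upper bound follows from Theorem 3.3 and Lemma 3.2 with $h=\kappa$.

For the lower bounds we may assume $\Delta\ne0$. Since $L\ge\tau$, we have $\sigma_1\le1/2$. By continuity there is $h\in[1,\kappa]$ with $s:=s_h=\min(s_\kappa,1)$. We construct a profile in which two coordinates are coupled through the leading singular vectors of $\Delta$, and then stretch one of the two coordinates.

**Step 1: embedding the agents.** Choose optimal weights in (3), set them to zero on zero singular values, and average them over equal singular values. They then have the form $c_k=\varphi(\sigma_k)$. With $U,\Sigma,V$ as in Appendix B, define
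$$a_i=\sqrt N\,\varphi(\Sigma)^{1/2}V^\top\mathbf e_i,\qquad b_i=\sqrt N\,\varphi(\Sigma)^{1/2}U^\top\mathbf e_i.$$
Since $\Delta\mathbf 1=\Delta^\top\mathbf 1=0$ and $\Delta[a]=\Sigma b$,
$$\langle a\rangle=\langle b\rangle=0,\qquad\langle aa^\top\rangle=\langle bb^\top\rangle=\varphi(\Sigma)\preceq I,\qquad\langle\Delta[a]^\top b\rangle=s.\tag{D.1}$$

By invariance, the joint Gram matrix of the $a_i$ and $b_i$ is preserved by the group. Hence $\|a_i\|^2=\|b_i\|^2=\sum_kc_k\le h$. Moreover, for each permutation $\omega$ in the group there is an orthogonal matrix $O_\omega$ with
$$O_\omega a_i=a_{\omega(i)},\qquad O_\omega b_i=b_{\omega(i)}\qquad\text{for all }i.\tag{D.2}$$

Put $C_i=[a_i\ \ b_i]$ and $X_i=\frac12C_iC_i^\top$. Then $\langle X\rangle\preceq I$, $\|X_i\|_{\rm F}\le h$ and $\langle X^2\rangle\preceq hI$.

**Step 2: the profile.** Let $\epsilon^2=1/32$, $\rho=\sqrt{\kappa/3}$ and $R=\operatorname{diag}(1,\rho,1,\dots,1)$. Set
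$$A_i=\begin{bmatrix}I_2&\epsilon C_i^\top\\\epsilon C_i&I+\frac18(X_i-\langle X\rangle)\end{bmatrix},\qquad\Lambda_i=2RA_iR.$$
The inequality $2\epsilon|y^\top C_ix|\le\frac12\|x\|^2+\frac18y^\top X_iy$ gives
$$\tfrac12I\preceq A_i\preceq\operatorname{diag}\big(\tfrac32I_2,\,(1+h/4)I\big).$$
Since $\kappa\ge4$, the field $\Lambda$ is a $\kappa$-profile. Its gain is $M=R^{-1}\langle W[A]^{-1}A\rangle R$.

Put $Y=\Delta[X]$ and $D=I+Y/8$. Then $D$ is the lower right block of $W[A]$, and the lower left block is $\epsilon\Delta[C]$. By block elimination, the upper left block of $W[A]_i^{-1}A_i$ is
$$M_0=(I-P)^{-1}(I-Q),$$
where
$$P=\epsilon^2\Delta[C]_i^\top D_i^{-1}\Delta[C]_i,\qquad Q=\epsilon^2\Delta[C]_i^\top D_i^{-1}C_i.$$
By (D.2), the $2\times2$ matrices $P$ and $Q$ do not depend on $i$. We may therefore estimate them by averaging over the agents.

**Step 3: controlling $D^{-1}$.** Take the splitting of Lemma 3.2. Write $\gamma=\|\Delta_1\|_{\rm fac}$ and $t=\|\Delta_2\|_{\rm av}$, so that $\gamma+ht\le s$.

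Lemma 3.1(i), applied to constant fields, gives $\|\Delta_1[X]_i\|\le\gamma$. By (D.2), $\|\Delta_2[X]_i\|_{\rm F}$ does not depend on $i$, so it equals $\|\Delta_2[X]\|_{\rm av}\le th$. Thus $\|Y_i\|\le s\le1$ for every $i$.

Introduce the mixed norm
$$\|f\|_{\rm mix}=\inf\big\{\|f'\|_{\rm env}+\sqrt h\,\|f''\|_{\rm av}:\ f=f'+f''\big\}.$$
For $v\in\{a,b\}$ and every vector field $f$, we claim that
$$|\langle f^\top v\rangle|\le\|f\|_{\rm mix},\qquad\|\Delta[v]\|_{\rm mix}\le s,\qquad\|Yf\|_{\rm mix}\le s\|f\|_{\rm mix}.\tag{D.3}$$

The first inequality follows from Lemma 3.1(iii) with the field $vv^\top$, and from $\|v_i\|^2\le h$.

For the second, a factorization of $\Delta_1$ gives $\Delta_1[v]_i=\langle v\zeta^\top\rangle\xi_i$. Here $\|\langle v\zeta^\top\rangle\|_{\rm F}\le\|\zeta\|_{\rm av}\le\gamma$, because $\langle vv^\top\rangle\preceq I$. Also $\sqrt h\,\|\Delta_2[v]\|_{\rm av}\le ht$.

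For the third, write $Yf=\Delta_1[X]f'+(\Delta_2[X]f'+Yf'')$. Lemma 3.1(i) and (ii) give
$$\|Yf\|_{\rm mix}\le(\gamma+ht)\|f'\|_{\rm env}+s\sqrt h\,\|f''\|_{\rm av}.$$
This proves (D.3).

Now expand $D^{-1}=\sum_{n\ge0}(-Y/8)^n$. For $v,v'\in\{a,b\}$, (D.3) gives
$$|\langle\Delta[v]^\top v'\rangle|\le s,\qquad|\langle\Delta[v]^\top(D^{-1}-I)v'\rangle|\le s\sum_{n\ge1}8^{-n}=s/7.$$
Together with (D.1), this yields
$$Q_{12}\ge\tfrac67\epsilon^2s,\qquad|Q_{kl}|\le\tfrac87\epsilon^2s.$$

The matrix with entries $v_i^\top v_j/N$ lies between $0$ and $I$ and has trace at most $h$. Hence $\|\Delta[v]\|_{\rm av}^2=\sum_kc_k'\sigma_k^2$ for weights $c_k'$ that are feasible in (3). This sum is at most $\sigma_1s\le s/2$. Since $\|D_i^{-1}\|\le8/7$, we obtain
$$|P_{kl}|\le\tfrac47\epsilon^2s.$$

**Step 4: the gain.** These estimates give
$$\|P\|\le\tfrac1{28},\qquad\|P-Q\|\le\tfrac{24}7\epsilon^2s,\qquad|(P-Q)_{12}|\ge\tfrac27\epsilon^2s.$$
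From $M_0-I=(P-Q)+P(I-P)^{-1}(P-Q)$ we conclude that
$$|[M_0]_{12}|\ge\Big(\frac27-\frac1{27}\cdot\frac{24}7\Big)\epsilon^2s\ge\frac s{202},\qquad\|M_0-I\|\le\frac s9.$$

Conjugation by $R$ multiplies the $(1,2)$ entry by $\rho$ and divides the $(2,1)$ entry by $\rho$. Taking every $\hat g_i$ equal to the second coordinate vector gives
$$e\ge|M_{12}|\ge\frac{\rho s}{202}\ge\frac{\sqrt\kappa\,s}{350}.$$
For $g=(1,\pm1,0,\dots,0)^\top/\sqrt2$ with the appropriate sign,
$$g^\top Mg\le1+\frac s9+\frac s{18}-\frac{\rho s}{404}\le\frac76-\frac{\sqrt\kappa\,s}{700}.\qquad∎$$

*Corollary 3.5.* Part (i) follows from $e\le\kappa^{3/2}\lambda^L$.

For (ii), note that $s_\kappa(L+1)\le\lambda s_\kappa(L)$. If $L\ge L_\kappa+\tau$, then $\sqrt\kappa\,s_\kappa\le1/2$ and $s_\kappa\le1/4$, so $e\le2/3$. This gives the upper bound.

The lower bound is trivial unless $L_\kappa>30\tau$. In that case $\kappa^{3/2}2^{-30}>1$, so $\sqrt\kappa>1024$. At $L=L_\kappa-1-10\tau\ge\tau$ we also have $\sqrt\kappa\,s_\kappa>1024$. Theorem 3.4 then gives $\mu_{\rm G}\le7/6-1024/700<0$.

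For (iii), equivalence of norms gives $\|\Delta\|_{\rm fac}\le C\lambda^L$ on a fixed network. Theorem 3.3 with $\Delta_2=0$ yields the upper bound. By reversibility, $\Omega$ has a real mean-zero eigenvector with eigenvalue $\pm\lambda$. Proposition 2 applies with $|\nu|=\lambda^L$ and $1-\nu\ge1-\lambda$, and yields the lower bound. ∎

## Appendix E. Proof of Theorem 3.6

Put $\chi=(\kappa-1)/(\kappa+1)$, so that $\kappa<\kappa_{\rm C}$ is equivalent to $\chi J<1$. After rescaling, the $\kappa$-profiles are the fields $\Lambda_j=I+\chi E_j$ with $E_j$ symmetric and $\|E_j\|\le1$.

Fix an agent $i$ and a unit vector $g$. The equation $z=B_i^{-1}\bar\Lambda g$ is equivalent to
$$g-z=\chi\sum_jE_j(W_{ij}z-p_jg).$$
As $E$ ranges over symmetric contractions, $Ey$ fills the ball of radius $\|y\|$, as scaled reflections show. Thus $z$ is attained by some profile if and only if
$$\|g-z\|\le\chi\sum_j\|W_{ij}z-p_jg\|.\tag{E.1}$$
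For $z\perp g$ and $\alpha=\|z\|^2/(1+\|z\|^2)$, this reads
$$1\le\chi\sum_j\sqrt{\alpha W_{ij}^2+(1-\alpha)p_j^2}.$$

*Case $\chi J<1$.* No $z\perp g$ is attained. Condition (E.1) involves only the span of $g$ and $z$, so it suffices to consider $d=2$. The set of profiles is then compact and connected, and it contains $\Lambda=I$, for which $g^\top z=1$. Hence $g^\top B_i^{-1}\bar\Lambda g$ has a positive minimum for each $i$. Since $M=B_{i_*}^{-1}\bar\Lambda$, we obtain $\mu_{\rm C}>0$.

*Case $\chi J>1$.* For some $i$, (E.1) holds strictly at some $z\perp g$ in $\mathbb R^2$. By continuity it holds at some $z$ with $g^\top z<0$, and with some $\chi'<\chi$ in place of $\chi$. This gives a planar profile with spectra in $[1-\chi',1+\chi']$ and $g^\top B_i^{-1}\bar\Lambda g<0$.

It remains to make max-consensus select $B_i$. Fix $\chi''\in(\chi',\chi)$, and append to each $\Lambda_j$ the $2N$ diagonal entries
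$$1-\chi''\pm\delta\,(\mathbb 1\{j=l\}-W_{il}),\qquad l=1,\dots,N.$$
Choose $\delta>0$ so small that these entries lie in $(1-\chi,1-\chi')$. The smallest eigenvalue of $B_k$ is now
$$1-\chi''-\delta\max_l|W_{kl}-W_{il}|.$$
It is maximal exactly when rows $k$ and $i$ of $W$ coincide, and then $B_k=B_i$. Padding $g$ with zeros gives $g^\top Mg<0$. The same rows are selected for all nearby profiles, so $M$ is continuous at this profile.

Finally, suppose that a row of $W$ is supported on a set of $p$-mass $m\le1/2$. Taking $\alpha=1/2$ and using the triangle inequality on that set gives
$$J\ge\frac{\sqrt{1+m^2}+1-m}{\sqrt2}\ge\frac{1+\sqrt5}{2\sqrt2}>\frac87.$$
Hence $\kappa_{\rm C}<15$. ∎

## Appendix F. Proof of Theorem 3.7

*Claim (i).* Each local direction in (1) has norm at most $\kappa G$. Summing a geometric series gives
$$\|\theta^{(k)}-\bar\theta^{(k)}\|_{\rm av}\le\frac{\beta\kappa G}{1-\lambda}.$$
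Write $g=\nabla\eta(\bar\theta^{(k)})$. Given the past and the current precision matrices, the mean of $\hat m$ is $Mg+r$, where
$$\|r\|\le r_0:=\kappa\Big(b+\frac{\ell\beta\kappa G}{1-\lambda}\Big).$$
Moreover,
$$g^\top(Mg+r)\ge\mu\|g\|^2-r_0\|g\|\ge\frac\mu2\|g\|^2-\frac{r_0^2}{2\mu}.$$
Smoothness now yields
$$\mathbb E\,\eta(\bar\theta^{(k+1)})-\mathbb E\,\eta(\bar\theta^{(k)})\ge\frac{\beta\mu}2\,\mathbb E\|g\|^2-\frac{\beta r_0^2}{2\mu}-\frac{\ell\beta^2\kappa^2G^2}2.$$
Summing over $k<T$ proves the claim.

*Claim (ii).* Take a $\kappa$-profile $\Lambda^*$ and a unit vector $g$ such that $g^\top M^*g<0$, where $M^*$ is its gain, and such that the gain is continuous at $\Lambda^*$. Continuity is automatic for FBLA-PMG, and Appendix E provides it for FBLA-PMGC. Necessarily $d\ge2$.

**The decision process.** Let the states be independent and uniform on the sphere of radius $\sqrt d$. The policy plays $u=\theta^\top x+\xi$ with $\xi$ standard normal, and the reward is $u\,g^\top x$. Then $\eta(\theta)=g^\top\theta$, the score is $\xi x$, and $F=I$.

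**The learners.** Integrating the second moment of a centered Gaussian with covariance $\Lambda_i^*$ in polar coordinates shows that
$$\mathbb E[\psi_i(x)xx^\top]=\Lambda_i^*,\qquad\psi_i(x)=C_i\big(x^\top(\Lambda_i^*)^{-1}x\big)^{-(d+2)/2},$$
for a suitable constant $C_i>0$. Give agent $i$ the noise variance $\sigma_i^2=\min_x1/\psi_i(x)$ and the white-noise state kernel
$$\big(1/\psi_i(x)-\sigma_i^2\big)\,\mathbb 1\{x=x'\}.$$
The sampled states are almost surely distinct, so $K+\sigma_i^2I$ is diagonal with entries $1/\psi_i(x_t)$. The Woodbury identity applied to (2) gives
$$\Lambda_i=\hat G_i^{-1}=I+R_i,\qquad R_i=\sum_{t=1}^n\psi_i(x_t)\,\xi_t^2\,x_tx_t^\top,$$
$$\Lambda_i\hat g_i=R_ig+\sum_{t=1}^n\psi_i(x_t)\,\xi_t\,(\theta_i^\top x_t)(g^\top x_t)\,x_t,\tag{F.1}$$
where each agent draws its own fresh samples. By the law of large numbers, $\Lambda_i/n\to\Lambda_i^*$.

**The drift.** All precision matrices are even in the variables $\xi_t$, while the last sum in (F.1) is odd. That sum therefore contributes nothing to the expected update. Integrability follows by induction on $k$, because $\tilde\Lambda_i\succeq I$.

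A learner running alone thus gains $\beta\,\mathbb E[g^\top(I+R_i)^{-1}R_ig]>0$ per iteration. The fused network gains $-\beta c_n$ per iteration, where
$$-c_n=g^\top\mathbb E\langle\tilde\Lambda^{-1}R\rangle g.$$
Neither quantity depends on $k$ or on the current parameters.

By continuity, $\langle\tilde\Lambda^{-1}R\rangle\to M^*$ in probability. On the event that $\|R_j/n-\Lambda_j^*\|\le1/2$ for all $j$, we have $\|\tilde\Lambda_i^{-1}R_i\|\le2\kappa+1$. The complementary event has probability $O(n^{-4})$ by an eighth-moment bound. On it we use $\|\tilde\Lambda_i^{-1}R_i\|\le\|R_i\|$ and $\mathbb E\|R_i\|^2=O(n^2)$, so it contributes $O(1/n)$ to the expectation. Hence $c_n\to-g^\top M^*g>0$. ∎
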